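# A Paired Comparison Approach to Pooling Institutions in CoVaR Estimation and Backtesting

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference on the conditional value-at-risk (CoVaR) is limited by the few days on which the financial system suffers an extreme loss. All institutions share the same system, so adding institutions adds no such days. We show that it can nevertheless improve the rate at which the tail of the system is learned.

We assume $n$ i.i.d. days and $d$ institutions that are weakly dependent given the system. Their tail dependence functions are unknown and may differ. They must be smooth and non-degenerate, and describe the conditional laws to order $k^{-1/2}$ on the worst $O(k)$ days of the system. For arbitrary continuous margins, ranks then measure the true exceedance probability of each of the worst days.

For a forecast with $N$ expected violations, $1\ll N\ll k$, the minimax relative error in estimating its violation probability is of order
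$$N^{-1/2}d^{-1/4}+N^{-1}+k^{-1/2}\log(k/N),$$
whereas counting violations gives $N^{-1/2}$. If, in addition, the system has a Pareto-type tail with second order exponent $\beta$ and $k\gg n^{2\beta/(1+2\beta)}$, the minimax rate for its tail index is
$$(nd)^{-\beta/(1+2\beta)}+n^{-\beta}+k^{-1/2}.$$
As $d\to\infty$, this is faster than any rate attainable from the system's losses alone. For CoVaR at a sufficiently extreme level $p$, the minimax rate is the last expression times $\log(1/p)$.

*Key words:* systemic risk; tail dependence function; panel data; paired comparisons; tail index; minimax rate.

## 1 Introduction

A regulator who monitors systemic risk has records for many institutions, but those records contain few crises. Let $X$ and $Y$ be the losses of an institution and of the system, and write $\operatorname{VaR}_X(p)=\inf\{x:\mathbb P(X>x)\le p\}$. The CoVaR of Adrian and Brunnermeier (2016), as modified by Girardi and Ergün (2013), is
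$$\operatorname{CoVaR}_{Y|X}(p)=\inf\{y:\mathbb P(Y>y\mid X>\operatorname{VaR}_X(p))\le p\}.$$
In $n$ days one expects only $np^2$ joint exceedances.

Nolde, Zhou and Zhou (2022) estimate CoVaR by combining a parametric tail dependence function with a Pareto-type tail for $Y$. They leave the distribution of $X$ unrestricted. They report two obstacles: the tail index of the system accounts for most of the estimation error, and backtests for a single institution are often inconclusive. They respond to the second by pooling scores over fourteen institutions.

Later work removes the parametric model (Zhong and Hou, 2025) or treats tail independence (Zhong, 2026; Wang, Liu and Li, 2026). Backtests are developed by Banulescu-Radu et al. (2021) and Fissler and Hoga (2024). The theory in these papers concerns one pair $(X,Y)$ at a time.

We ask how much pooling can achieve. Both obstacles concern the marginal tail of $Y$, which is observed on the same $n$ days however large the panel is. Known ways of borrowing strength for a tail index use additional observations of a related variable (Ahmed and Einmahl, 2019) or equality of several tail indices (Daouia, Padoan and Stupfler, 2024). Neither is available here.

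Our starting point is that each institution ranks the days by its own losses. Take two bad days for the system, and count the institutions that did worse on the first than on the second. Because tail dependence functions are homogeneous, the result depends asymptotically only on the *ratio* of the two days' exceedance probabilities. The procedure therefore has three components:

1. Learn the link between counts and ratios from moderately bad days, whose exceedance probabilities are accurately given by their ranks.
2. Invert the link to measure the ratios among the very worst days.
3. Multiply successive ratios to obtain the exceedance probability of each of those days.

Under the conditions of Section 3.3, the effective number of violations in a backtest rises from $N$ to $N\min(\sqrt d,N)$, until the error in step 1 takes over. For the tail index, the effective number of days rises from $n$ to $nd$, up to explicit limits, provided that the dependence structure approaches its limit faster than the margin does. Matching lower bounds show that no other use of the data gives better rates.

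Several ingredients are classical. Scaling items by paired comparisons goes back to Thurstone (1927). Comparisons within a unit remove unknown transformations in panel regression (Abrevaya, 2000). Latent positions are recovered from pairwise data with an unknown link by Giraud, Issartel and Verzelen (2023). The exponent $1/4$ is that of filtering a Brownian motion in white noise (Kalman and Bucy, 1961). To our knowledge, the use of tail dependence to measure marginal exceedance probabilities is new, as are the resulting minimax rates.

Section 2 gives background and Section 3 develops the method. Section 4 applies it to backtesting and estimation of CoVaR, and Section 5 concludes. Proofs are in the Supplementary Appendix.

## 2 Background

Let $(X,Y)$ have continuous margins, and put $U=1-F_X(X)$ and $V=1-F_Y(Y)$. Thus $V$ is the exceedance probability of the system's loss, and $1/V$ is its return period.

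**Definition 1.** The *tail dependence function* of $(X,Y)$ is
$$R(x,y)=\lim_{s\downarrow0}s^{-1}\mathbb P(U\le sx,\ V\le sy),\qquad x,y>0.$$

Suppose that $R$ is differentiable, and let $H(x)=\partial R(x,y)/\partial y$ at $y=1$. This is the distribution function of a variable $W$ with values in $(0,\infty]$. Since $R$ is homogeneous of order one, the conditional form of Definition 1 reads
$$\mathbb P(U\le u\mid V=v)\approx H(u/v)\qquad\text{for small }u,v. \tag{2.1}$$
In other words, $U\approx VW$. The value $W=\infty$ corresponds to a crash in which the institution takes no part. Put $\lambda=\mathbb P(W<\infty)$. Under their conditions, Nolde et al. (2022) show that CoVaR is the VaR of $Y$ at a level asymptotic to $p^2/\lambda$.

We use the representation of Rényi (1953). If $V_1<\dots<V_n$ are uniform order statistics, then
$$-\log V_t=\sum_{l=t}^n\frac{E_l}{l},\qquad 1\le t\le n, \tag{2.2}$$
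where the $E_l$ are independent standard exponential variables. Hence the plotting position $t/n$ estimates $V_t$ with a relative error of order $t^{-1/2}$. For the worst day, this error does not vanish as $n\to\infty$.

## 3 Methodology

### 3.1 Probabilistic framework

We observe $n$ independent copies of $(Y,X_1,\dots,X_d)$. The margins are continuous and otherwise arbitrary. Let $U_j,H_j,W_j,\lambda_j$ be the objects of Section 2 for the pair $(X_j,Y)$.

Let $W_j'$ be an independent copy of $W_j$. With the convention $\operatorname{sign}(\infty-\infty)=0$, define
$$\Psi(z)=\frac1d\sum_{j=1}^d\mathbb E\operatorname{sign}(e^zW_j'-W_j).$$
This function is odd and non-decreasing. If $\log W_j$ has density $f_j$ on $\mathbb R$, of total mass $\lambda_j$, then
$$\Psi'(z)=\frac2d\sum_{j=1}^d\int f_j(x)f_j(x+z)\,dx. \tag{3.1}$$
By (2.1), $\Psi(z)$ approximates the net fraction of institutions that fare worse on one day than on another, when the first day is $e^z$ times rarer for the system. Institutions that are in distress on neither day are not counted.

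### 3.2 Estimation

Label the days so that $Y_1>\dots>Y_n$, and hence $V_1<\dots<V_n$. Let $r_{tj}$ be the rank of day $t$ among the losses of institution $j$, with rank 1 for the largest loss. Choose integers $k<m<n$ and a constant $L\ge4$. The comparison of days $t$ and $s$ is
$$D_{ts}=\frac1d\sum_{j=1}^d\operatorname{sign}(r_{sj}\wedge m-r_{tj}\wedge m).$$

**Step 1.** Estimate the link by
$$\hat\Psi(z)=\frac1k\sum_{t=k+1}^{2k}D_{t,\lceil e^zt\rceil},\qquad \hat\Psi(-z)=-\hat\Psi(z),\qquad 0\le z\le L.$$

**Step 2.** For $t\le k/4$, estimate the gap $g_t=\log(V_{2t}/V_t)$ as follows. Put
$$w_t=\lceil t/\sqrt d\,\rceil,\qquad \bar D_t=\frac1{w_t}\sum_{s=t}^{t+w_t-1}D_{s,2s},$$
and invert the link by setting
$$\hat g_t=\operatorname{Leb}\{z\in[-L,L]:\hat\Psi(z)<\bar D_t\}-L,$$
where $\operatorname{Leb}$ is Lebesgue measure. This inverse does not require $\hat\Psi$ to be monotone.

**Step 3.** Put $\hat V_t=t/n$ for $t>k/4$, and recursively
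$$\hat V_t=e^{-\hat g_t}\,\hat V_{2t},\qquad t\le k/4. \tag{3.2}$$

The window in Step 2 balances two errors. Averaging $w$ comparisons reduces the cross-sectional noise to $(dw)^{-1/2}$, while the gaps within the window fluctuate by $\sqrt w/t$.

### 3.3 Consistency and rate of convergence

Throughout, $k\to\infty$, $m/k\to\infty$ and $m/n\to0$. The sequence $d=d(n)\ge1$ is arbitrary, and the law of the data may change with $n$. Fix $M\ge1$ and put
$$u_0=m/n,\qquad v_0=4e^Lk/n.$$

The first condition says that the system is the only pervasive factor on its worst days.

**Condition A.** For all $v\le v_0$ and all measurable $\varphi_j$ with $|\varphi_j|\le1$,
$$\operatorname{Var}\Big(\frac1d\sum_{j=1}^d\varphi_j(U_j)\,\Big|\,V=v\Big)\le\frac Md.$$

This holds in a one-factor copula model (Krupskii and Joe, 2013) with the system as the factor. It also allows arbitrary dependence within conditionally independent groups of size at most $M$. It is a nonlinear analogue of the approximate factor structure of Chamberlain and Rothschild (1983).

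The second condition bounds the bias in (2.1).

**Condition B.** For all $j$, all $v\le v_0$ and all $u\le2u_0$,
$$\big|\mathbb P(U_j\le u\mid V=v)-H_j(u/v)\big|\le\frac M{\sqrt k},\qquad \lambda_j-H_j\Big(\frac{u_0}{2v_0}\Big)\le\frac M{\sqrt k}.$$

The third makes the link invertible. Its last part concerns institution 1, whose CoVaR we study in Section 4.

**Condition C.** Each $f_j$ exists and is $M$-Lipschitz, $\Psi'\ge1/M$ on $[-L,L]$, and $\lambda_1\ge1/M$.

Let $\mathcal P_n$ be the class of laws satisfying Conditions A–C. These conditions restrict only the copula. Appendix S4 verifies Conditions B and C for the logistic, asymmetric logistic, Hüsler–Reiss and $t$ pair copulas, for every $L$ and with $k$ a power of $n$.

**Theorem 3.1.** *Let $\kappa=4e^{1-L}$, which is less than $1/5$, and put*
$$\Delta_t=\min\Big\{\frac1{t^{1/2}d^{1/4}},\ \frac{\log(2d)}{\sqrt d}\Big\}+\frac{\log(k/t)}{\sqrt k}.$$
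*There is a constant $C=C(L,M)$ such that, for all large $n$, all laws in $\mathcal P_n$, all $1\le t\le k/4$ and all $x>0$,*
$$\mathbb P\Big(\Big|\log\frac{\hat V_t}{V_t}\Big|>x\Delta_t\Big)\le\frac Cx+\kappa^t.$$

The term $\kappa^t$ covers the event that a gap is too large for the range on which the link was estimated.

Suppose that $d\to\infty$ and that the conditions hold for every $L$, with $M$ depending on $L$. Letting $L$ grow sufficiently slowly then gives
$$\hat V_1/V_1\xrightarrow{\ \mathbb P\ }1.$$
Thus the return period of the worst day in the sample is estimated consistently from ranks, with no assumption on the tail of any margin.

## 4 Application

For CoVaR we consider levels $p=p(n)$ such that
$$p\le m/n\qquad\text{and}\qquad pm/k\to0. \tag{4.1}$$
With $m=\lceil\sqrt{nk}\,\rceil$, this just says that $np^2=o(k)$. We estimate $\lambda_1$ at an intermediate level, in the spirit of Zhong and Hou (2025), by
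$$\hat\lambda=\frac1k\sum_{t=1}^k\mathbf 1\{r_{t1}<m\}.$$

Call two laws *indistinguishable* if the total variation distance between their $n$-day samples is at most $1/5$. Every test between them then has error probabilities summing to at least $4/5$. If a parameter differs by $\delta$ between them, every estimator errs by at least $\delta/2$ with probability at least $2/5$ under one of the two. Our lower bounds take this form, and they cover procedures that use the losses themselves as well as their ranks.

### 4.1 Backtesting without marginal assumptions

We first explain why averaging violations over institutions gains little. Given forecasts $c_1,\dots,c_d$, let $I$ be the fraction of institutions with $U_j\le p$ and $Y>c_j$. This fraction vanishes outside an event of probability $\bar v=\max_j\mathbb P(Y>c_j)$, so $(\mathbb EI)^2\le\bar v\,\mathbb EI^2$. Its average over $n$ days therefore has relative variance at least $(1-\bar v)/(n\bar v)$. When the $\lambda_j$ are bounded away from zero, correct forecasts have $\bar v\asymp p^2$. The relative standard error then remains of order $(np^2)^{-1/2}$ for every $d$.

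Now let $c$ be a given non-random forecast. Its unconditional and conditional violation probabilities are
$$v_c=\mathbb P(Y>c),\qquad \theta_c=\mathbb P\big(Y>c\mid X_1>\operatorname{VaR}_{X_1}(p)\big).$$
Let $T=1+\#\{t:Y_t>c\}$ be the worst day on which $c$ was not exceeded, and put
$$\hat v_c=\hat V_T,\qquad \hat\theta_c=\hat\lambda\hat V_T/p.$$

**Theorem 4.1.** *Let $N\to\infty$ with $N=o(k)$, and consider the laws in $\mathcal P_n$ with $N/(2M)\le nv_c\le2MN$. For the statements on $\theta_c$, assume also that $N=np^2$ and that (4.1) holds. Put*
$$\rho_n=\frac1{N^{1/2}d^{1/4}}+\frac1N+\frac{\log(k/N)}{\sqrt k}.$$

*(i) Uniformly over these laws, $\log(\hat v_c/v_c)=O_{\mathbb P}(\rho_n)$ and $\log(\hat\theta_c/\theta_c)=O_{\mathbb P}(\rho_n)$.*

*(ii) Let $M$ be sufficiently large in terms of $L$. There is $c_1>0$ such that, for all large $n$, two of these laws are indistinguishable although both $\log v_c$ and $\log\theta_c$ differ between them by at least $c_1\rho_n$. Under the first law, $v_c=N/n$ and $\theta_c=p$.*

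*(iii) If either Condition A or Condition B is removed, (ii) holds with $N^{-1/2}$ in place of $\rho_n$.*

Within this class, consider testing $\theta_c=p$ against $|\log(\theta_c/p)|\ge\delta_n$. The test that rejects when $|\log(\hat\theta_c/p)|>\delta_n/2$ has vanishing errors of both kinds if $\delta_n/\rho_n\to\infty$. No test has this property if $\delta_n\le c_1\rho_n$.

When the last term of $\rho_n$ is negligible, the panel is worth $N\min(\sqrt d,N)$ violations. Its value grows like $\sqrt d$ and stops growing at $d\asymp N^2$.

### 4.2 Estimation beyond the sample

Extrapolation beyond the largest loss needs a marginal assumption. We use the usual second order bound.

**Condition D.** For a given $\beta>0$, some $\gamma\in[1/M,M]$ and some real $c_Y$,
$$\big|\log\operatorname{VaR}_Y(v)+\gamma\log v-c_Y\big|\le Mv^\beta,\qquad 0<v<1/M.$$

From the system's losses alone, the best rate for $\gamma$ under such a condition is $n^{-\beta/(1+2\beta)}$ (Hall and Welsh, 1984). The difficulty is that the least biased observations have the noisiest plotting positions. The panel reduces that noise.

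For $\ell\le k/8$, define
$$\hat\gamma=\frac{\sum_{t=\ell}^{2\ell-1}\log(Y_t/Y_{2t})}{\sum_{t=\ell}^{2\ell-1}\hat g_t},\qquad \log\widehat{\operatorname{CoVaR}}(p)=\frac1\ell\sum_{t=\ell}^{2\ell-1}\Big\{\log Y_t+\hat\gamma\log\frac{\hat\lambda\hat V_t}{p^2}\Big\}.$$
The estimators may be set arbitrarily when these expressions are undefined. They resemble those of Pickands (1975) and Weissman (1978), with measured exceedance probabilities in place of plotting positions.

**Theorem 4.2.** *Consider the laws in $\mathcal P_n$ that satisfy Condition D, and assume $k/n^{2\beta/(1+2\beta)}\to\infty$. Let $p$ satisfy (4.1) and $p\le n^{-1/2-\iota}$ for some fixed $\iota>0$. Put*
$$\sigma_n=(nd)^{-\beta/(1+2\beta)}+n^{-\beta}+k^{-1/2},\qquad \ell_n=\max\big\{1,(n^{2\beta}/d)^{1/(1+2\beta)}\big\}.$$

*(i) For every $\alpha>0$ there are constants $a$ and $C$ with the following property. For $\ell=\lceil a\ell_n\rceil$, all large $n$ and each of these laws, with probability at least $1-\alpha$,*
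$$|\hat\gamma-\gamma|\le C\sigma_n,\qquad \Big|\log\frac{\widehat{\operatorname{CoVaR}}(p)}{\operatorname{CoVaR}_{Y|X_1}(p)}\Big|\le C\sigma_n\log\frac1p.$$

*(ii) Let $M$ be sufficiently large in terms of $L$ and $\beta$. There is $c_1>0$ such that, for all large $n$, two of these laws are indistinguishable although $\gamma$ differs between them by at least $c_1\sigma_n$, and $\log\operatorname{CoVaR}_{Y|X_1}(p)$ by at least $c_1\sigma_n\log(1/p)$.*

*(iii) If instead $k=O(n^{2\beta/(1+2\beta)})$, then (ii) holds with $n^{-\beta/(1+2\beta)}$ in place of $\sigma_n$.*

So a growing panel improves on the Hall–Welsh rate when $k\gg n^{2\beta/(1+2\beta)}$, and it cannot do so when $k=O(n^{2\beta/(1+2\beta)})$. In the first case the panel acts like a record of $nd$ days, until one of two limits is reached. The limit $n^{-\beta}$ is the bias that remains at the worst day. The limit $k^{-1/2}$ is the error in the link.

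As an example, let $Y$ be a shifted Pareto variable with $\gamma=1/4$, so that $\beta=1/4$. Let $d\ge\sqrt n$ institutions be conditionally independent given $Y$, with Hüsler–Reiss pair copulas whose parameters lie in a compact subset of $(0,\infty)$. Then $k\asymp\sqrt n$ is admissible, and the rate for $\gamma$ improves from $n^{-1/6}$ to $n^{-1/4}$. The estimator does not use the Hüsler–Reiss form.

## 5 Conclusion

Under tail dependence, the violations of different institutions fall on the same few days, so averaging them gains at most a constant factor. But tail dependence is also a scaling property. A large panel with one pervasive factor uses it to carry the accuracy available at rank $k$ up to the worst days. Theorems 4.1 and 4.2 give the exact order of the gain.

The method relies on the copula being close to its limit, and on the absence of a second pervasive factor. Theorem 4.1(iii) shows that neither requirement can simply be dropped. In particular, Condition A excludes the multivariate $t$ distribution, whose common scale remains random given $Y$.

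We have treated i.i.d. days and deterministic tuning sequences, and we have not studied finite sample performance. Limit distributions, data-driven tuning, filtered time series and adjustment for further factors remain open.

## References

Abrevaya, J. (2000). Rank estimation of a generalized fixed-effects regression model. *J. Econometrics* 95, 1–23.

Adrian, T. and Brunnermeier, M. K. (2016). CoVaR. *Amer. Econ. Rev.* 106, 1705–1741.

Ahmed, H. and Einmahl, J. H. J. (2019). Improved estimation of the extreme value index using related variables. *Extremes* 22, 553–569.

Banulescu-Radu, D., Hurlin, C., Leymarie, J. and Scaillet, O. (2021). Backtesting marginal expected shortfall and related systemic risk measures. *Management Sci.* 67, 5730–5754.

Bobkov, S. G. and Chistyakov, G. P. (2015). On concentration functions of random variables. *J. Theoret. Probab.* 28, 976–988.

Chamberlain, G. and Rothschild, M. (1983). Arbitrage, factor structure, and mean-variance analysis on large asset markets. *Econometrica* 51, 1281–1304.

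Daouia, A., Padoan, S. A. and Stupfler, G. (2024). Optimal weighted pooling for inference about the tail index and extreme quantiles. *Bernoulli* 30, 1287–1312.

Fissler, T. and Hoga, Y. (2024). Backtesting systemic risk forecasts using multi-objective elicitability. *J. Bus. Econom. Statist.* 42, 485–498.

Girardi, G. and Ergün, A. T. (2013). Systemic risk measurement: multivariate GARCH estimation of CoVaR. *J. Banking Finance* 37, 3169–3180.

Giraud, C., Issartel, Y. and Verzelen, N. (2023). Localization in 1D non-parametric latent space models from pairwise affinities. *Electron. J. Stat.* 17, 1587–1662.

Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.* 12, 1079–1084.

Kalman, R. E. and Bucy, R. S. (1961). New results in linear filtering and prediction theory. *J. Basic Eng.* 83, 95–108.

Krupskii, P. and Joe, H. (2013). Factor copula models for multivariate data. *J. Multivariate Anal.* 120, 85–101.

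Nolde, N., Zhou, C. and Zhou, M. (2022). An extreme value approach to CoVaR estimation. arXiv:2201.00892.

Pickands, J. (1975). Statistical inference using extreme order statistics. *Ann. Statist.* 3, 119–131.

Rényi, A. (1953). On the theory of order statistics. *Acta Math. Acad. Sci. Hungar.* 4, 191–231.

Thurstone, L. L. (1927). A law of comparative judgment. *Psychol. Rev.* 34, 273–286.

Wang, Z., Liu, Y. and Li, D. (2026). CoVaR under asymptotic independence. arXiv:2602.10484.

Weissman, I. (1978). Estimation of parameters and large quantiles based on the $k$ largest observations. *J. Amer. Statist. Assoc.* 73, 812–815.

Zhong, Q. (2026). Estimations of extreme CoVaR and CoES under asymptotic independence. arXiv:2601.12031.

Zhong, Q. and Hou, Y. (2025). Nonparametric inference for extreme CoVaR and CoES. arXiv:2511.17180.

# Supplementary Appendix

Throughout, $n$ is large and $C$ denotes constants that depend only on the fixed parameters in the statement being proved.

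## S1 Proof of Theorem 3.1

Write $\mathbf V=(V_1,\dots,V_n)$, and let $\mathbb E_{\mathbf V}$ be conditional expectation given $\mathbf V$. Given $\mathbf V$, the vectors $(U_{t1},\dots,U_{td})$ are independent over $t$. Each has the conditional law of $(U_1,\dots,U_d)$ given $V=V_t$.

By Condition C and (3.1), $\Psi'$ is bounded and Lipschitz on $\mathbb R$. Put
$$K=\lceil2e^Lk\rceil,\qquad Q=\max_{k/4<s\le K}|\log(nV_s/s)|.$$
By (2.2) and Doob's inequality, $\mathbb EQ\le Ck^{-1/2}$.

The symbol $\Xi$ denotes a non-negative function of $\mathbf V$ that does not depend on the day considered and satisfies $\mathbb E\Xi\le Ck^{-1/2}$. It may change from line to line.

For $t\le k/4$, with sums over $t\le s<t+w_t$, put
$$\delta_t=(dw_t)^{-1/2},\qquad \zeta_t=\frac1{w_t}\sum_s(g_s-g_t),\qquad A_t=\Big\{\frac1{w_t}\sum_s(g_s-g_t)^2\Big\}^{1/2}.$$

The proof uses two lemmas.

**Lemma S1.1.** *For $t,s\le K$,*
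$$D_{ts}=\Psi\big(\log(V_s/V_t)\big)+\varepsilon_{ts}+b_{ts}.$$
*Given $\mathbf V$, the variable $\varepsilon_{ts}$ is centred, has variance at most $2M/d$, and depends only on days $t$ and $s$. Moreover $|b_{ts}|\le B_t+B_s$, for non-negative variables $B_t$ with $\mathbb E_{\mathbf V}B_t\le\Xi$.*

**Lemma S1.2.** *Let $t\le k/4$ and $\bar\varepsilon_t=w_t^{-1}\sum_s\varepsilon_{s,2s}$. On the event $\{g_t\le L-1\}$,*
$$\mathbb E_{\mathbf V}|\hat g_t-g_t|\le C(\delta_t+A_t)+\Xi, \tag{S1}$$
$$\mathbb E_{\mathbf V}\Big|\hat g_t-g_t-\zeta_t-\frac{\bar\varepsilon_t}{\Psi'(g_t)}\Big|\le C(\delta_t^2+A_t^2)+\Xi. \tag{S2}$$
*Furthermore, each of $\mathbb E_{\mathbf V}\bar\varepsilon_t^2$, $\mathbb EA_t^2$ and $|\mathbb E\zeta_t|$ is at most $C\delta_t^2$.*

*Proof of Lemma S1.1.* The case $t=s$ is trivial, so let $t\ne s$. Put $\Omega=\{V_K\le v_0\}$. Let $\tau_j$ be the $m$th smallest of $U_{1j},\dots,U_{nj}$, and let $\Lambda_j=\{\tau_j\notin(u_0/2,2u_0]\}$. Chebyshev's inequality for binomial variables gives $\mathbb P(\Omega^c)\le C/k$ and $\mathbb P(\Lambda_j)\le C/m$.

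The $j$th term of $D_{ts}$ equals $\operatorname{sign}(U_{sj}\wedge\tau_j-U_{tj}\wedge\tau_j)$. Define $\tilde D_{ts}$ by replacing each $\tau_j$ with $u_0$. A term changes only if $U_{tj}\wedge U_{sj}$ lies between $\tau_j$ and $u_0$, and then by at most one. So the change is at most $B_{tj}+B_{sj}$, where
$$B_{tj}=\mathbf 1\{u_0/2<U_{tj}\le2u_0\}+\mathbf 1_{\Lambda_j}.$$
On $\Omega$, Condition B gives
$$\mathbb E_{\mathbf V}B_{tj}\le3Mk^{-1/2}+\mathbb P(\Lambda_j\mid\mathbf V). \tag{S3}$$

We next compute the conditional mean of $\tilde D_{ts}$ on $\Omega$. The conditional distribution functions of $U_{tj}\wedge u_0$ and $(V_tW_j)\wedge u_0$ differ by at most $Mk^{-1/2}$. The sign is monotone in each argument and takes values in $[-1,1]$. Making this replacement for both days thus changes its mean by at most $4Mk^{-1/2}$.

Removing the truncation at $u_0$ then matters only if $u_0\le\min(V_tW_j,V_sW_j')<\infty$. This event has probability at most $2Mk^{-1/2}$. Hence, on $\Omega$,
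$$\big|\mathbb E_{\mathbf V}\tilde D_{ts}-\Psi(\log(V_s/V_t))\big|\le6Mk^{-1/2}.$$

For the variance, condition further on day $s$. By Condition A, the remaining variance is at most $M/d$. The corresponding conditional mean is an average of functions of the $U_{sj}$ bounded by one, so its variance is also at most $M/d$.

The lemma follows with
$$\varepsilon_{ts}=\mathbf 1_\Omega\big(\tilde D_{ts}-\mathbb E_{\mathbf V}\tilde D_{ts}\big),\qquad B_t=\frac{\mathbf 1_\Omega}{d}\sum_jB_{tj}+\frac{3M}{\sqrt k}+\mathbf 1_{\Omega^c}.\qquad\square$$

*Proof of Lemma S1.2.* We start with the moment bounds. Since $w_t\le t$, the pairs $(s,2s)$ in the window are disjoint and involve only days up to $k$. Thus $\mathbb E_{\mathbf V}\bar\varepsilon_t^2\le2M\delta_t^2$. By (2.2),
$$g_s-g_t=\sum_{l=2t}^{2s-1}\frac{E_l}l-\sum_{l=t}^{s-1}\frac{E_l}l. \tag{S4}$$
The mean of this variable is at most $(s-t)/t^2$ in absolute value, and its variance is at most $2(s-t)/t^2$. Also $w_t(w_t-1)\le2t^2/d$, so $(s-t)/t^2\le2\delta_t^2$. This proves the bounds on $\mathbb EA_t^2$ and $\mathbb E\zeta_t$.

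Next we replace the estimated link by the true one. Let
$$J(y)=\operatorname{Leb}\{z\in[-L,L]:\Psi(z)<y\}-L.$$
The function $J$ is $M$-Lipschitz, and $J(\Psi(z))=z$ on $[-L,L]$.

For $z\ge0$ the map $s\mapsto\lceil e^zs\rceil$ is injective, so each day enters at most two terms of $\hat\Psi(z)$. By Lemma S1.1,
$$\hat\Psi(z)=\Psi(z)+\varepsilon(z)+b(z),\qquad |z|\le L.$$
Here $\varepsilon(z)$ depends, given $\mathbf V$, only on days after $k$, and $\mathbb E_{\mathbf V}\varepsilon(z)^2\le C/k$. The last term satisfies
$$\sup_z|b(z)|\le b^*:=\frac2k\sum_{s\le K}B_s+C(Q+1/k),\qquad \mathbb E_{\mathbf V}b^*\le\Xi.$$
Likewise $\bar D_t=y_t+b_t$, where
$$y_t=\frac1{w_t}\sum_s\Psi(g_s)+\bar\varepsilon_t,\qquad \mathbb E_{\mathbf V}|b_t|\le\Xi.$$

If exactly one of the inequalities $\hat\Psi(z)<\bar D_t$ and $\Psi(z)<y_t$ holds, then
$$|z-J(y_t)|\le M|\Psi(z)-y_t|\le M\big(|\varepsilon(z)|+b^*+|b_t|\big).$$
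Therefore
$$|\hat g_t-J(y_t)|\le4M(b^*+|b_t|)+\operatorname{Leb}\{z\in[-L,L]:|z-J(y_t)|\le2M|\varepsilon(z)|\}.$$
Given $\mathbf V$, the variable $y_t$ is independent of $\varepsilon(\cdot)$. By Fubini's theorem and Chebyshev's inequality, the conditional mean of the last term is at most
$$\int_{\mathbb R}\min\{1,C/(kx^2)\}\,dx\le Ck^{-1/2}.$$
We conclude that
$$\mathbb E_{\mathbf V}|\hat g_t-J(y_t)|\le\Xi. \tag{S5}$$

Finally, suppose that $0\le g_t\le L-1$. Since $|y_t-\Psi(g_t)|\le CA_t+|\bar\varepsilon_t|$, the Lipschitz property of $J$ and (S5) give (S1).

For (S2), note that for every real $y$,
$$\Big|J(y)-g_t-\frac{y-\Psi(g_t)}{\Psi'(g_t)}\Big|\le C\{y-\Psi(g_t)\}^2.$$
If $|y-\Psi(g_t)|\le1/M$, this is Taylor's formula for $\Psi^{-1}$. Otherwise it follows from $|J|\le L$. Apply it at $y_t$, and use (S5) together with
$$y_t-\Psi(g_t)=\Psi'(g_t)\zeta_t+\bar\varepsilon_t+O(A_t^2).\qquad\square$$

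We now prove the theorem. Let
$$G_t=\{g_s\le L-1\text{ for all }t\le s\le k/4\}.$$
The ratio $V_s/V_{2s}$ is distributed as the $s$th smallest of $2s-1$ uniform variables. Hence
$$\mathbb P(G_t^c)\le\sum_{s\ge t}\binom{2s-1}{s}e^{(1-L)s}\le\frac14\sum_{s\ge t}\kappa^s\le\kappa^t. \tag{S6}$$

Let $I$ be the first integer with $2^It>k/4$, so that $I\le C\log(k/t)$. By (3.2),
$$\log\frac{\hat V_t}{V_t}=-\log\frac{nV_{2^It}}{2^It}-\sum_{i<I}\big(\hat g_{2^it}-g_{2^it}\big). \tag{S7}$$
The first term is at most $Q$ in absolute value. Since $\delta_s\le\min(d^{-1/2},s^{-1/2}d^{-1/4})$,
$$\sum_{i<I}\delta_{2^it}\le C\min\{t^{-1/2}d^{-1/4},\ d^{-1/2}\log(2d)\}.$$
So (S1) gives $\mathbb E\{|\log(\hat V_t/V_t)|\mathbf 1_{G_t}\}\le C\Delta_t$. Markov's inequality and (S6) complete the proof. $\square$

## S2 Proofs of the upper bounds in Section 4

**Lemma S2.1.** *We have $\mathbb E|\hat\lambda-\lambda_1|\le Ck^{-1/2}$. Under (4.1), for every fixed $a$ and uniformly in $v\le ap^2$,*
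$$\mathbb P(U_1\le p,\ V\le v)=\lambda_1v\{1+O(k^{-1/2})\}.$$

*Proof.* The indicator $\mathbf 1\{r_{t1}<m\}$ differs from $\mathbf 1\{U_{t1}\le u_0\}$ by at most $B_{t1}$. Given $\mathbf V$, the latter indicators are independent. On $\Omega$, their means for $t\le k$ are within $2Mk^{-1/2}$ of $\lambda_1$. Together with (S3), this proves the first claim.

By (4.1), every $s\le ap^2$ satisfies $s\le v_0$ and $p/s\ge u_0/(2v_0)$. Condition B then gives
$$|\mathbb P(U_1\le p\mid V=s)-\lambda_1|\le2Mk^{-1/2}.$$
Integrate over $s\le v$ and use $\lambda_1\ge1/M$. $\square$

*Proof of Theorem 4.1(i).* The new point is that the index $T$ is random. Fix $a\ge1$ and put
$$\mathcal T=\{t:|t-1-nv_c|\le a\sqrt{nv_c}\}.$$
Then $\mathbb P(T\notin\mathcal T)\le a^{-2}$. For large $n$, all $t\in\mathcal T$ are of order $N$ and lie in $[2,k/4]$. By (2.2), up to a null set,
$$\{T=t\}=\{0\le\log V_t-\log v_c<E_{t-1}/(t-1)\}.$$

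Fix $t\in\mathcal T$ and $i\ge0$ with $2^it\le k/4$. By (S4), $A_{2^it}$ depends only on the $E_l$ with $2^it\le l<2^{i+2}t$. One of the blocks $[t,2t)$ and $[4t,8t)$ is disjoint from this range.

The sum of $E_l/l$ over that block has a log-concave density and variance at least $1/(16t)$. A log-concave density is bounded by the reciprocal of its standard deviation (Bobkov and Chistyakov, 2015). Conditioning on all the other $E_l$, we obtain
$$\mathbb E\big(A_{2^it}\mathbf 1\{T=t\}\big)\le4\sqrt t\ \mathbb E\Big(A_{2^it}\frac{E_{t-1}}{t-1}\Big)\le Ct^{-1/2}\delta_{2^it}.$$
Summing over the at most $Ca\sqrt N$ elements of $\mathcal T$, and then over $i$, gives
$$\mathbb E\Big(\mathbf 1\{T\in\mathcal T\}\sum_{i:\,2^iT\le k/4}A_{2^iT}\Big)\le CaN^{-1/2}d^{-1/4}.$$

Since $T$ is a function of $\mathbf V$, we may apply (S1) and (S7) at $t=T$. The expectation of $|\log(\hat V_T/V_T)|$ over the event $G_{\min\mathcal T}\cap\{T\in\mathcal T\}$ is therefore at most $Ca\rho_n$. The complement of this event has probability at most $a^{-2}+o(1)$. Hence $\log(\hat V_T/V_T)=O_{\mathbb P}(\rho_n)$.

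Finally, $V_T\ge v_c$ and $\mathbb P(V_T>v_c+x/n)\le e^{-x}$, so $\log(V_T/v_c)=O_{\mathbb P}(1/N)$. This proves the claim for $v_c$. The claim for $\theta_c=\mathbb P(U_1\le p,V\le v_c)/p$ follows from Lemma S2.1. $\square$

*Proof of Theorem 4.2(i).* Choose $a\ge1$ with $\kappa^a\le\alpha/2$. For large $n$ we have $8\ell\le k$ and
$$(\ell d)^{-1/2}+(\ell/n)^\beta\le C\sigma_n.$$

We first show that the errors in the gaps average out. For $q=1,2,4,\dots$ put
$$S_q=\frac1\ell\sum_{\ell\le t<2\ell,\ qt\le k/4}(\hat g_{qt}-g_{qt}).$$
We claim that
$$\mathbb E\big(|S_q|\mathbf 1_{G_\ell}\big)\le C\{(\ell d)^{-1/2}+k^{-1/2}\}. \tag{S8}$$

Expand each summand by (S2). The remainders and the means $\mathbb E\zeta_{qt}$ contribute at most $C(\delta_\ell^2+k^{-1/2})$, and $\delta_\ell^2\le1/(\ell\sqrt d)\le(\ell d)^{-1/2}$.

For the fluctuations, consider the index sets
$$[qt,\ qt+w_{qt})\cup[2qt,\ 2qt+2w_{qt}),\qquad \ell\le t<2\ell.$$
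The variable $\zeta_{qt}$ depends only on the $E_l$ with $l$ in the corresponding set. Given $\mathbf V$, the centred variable $\bar\varepsilon_{qt}/\Psi'(g_{qt}\wedge L)$ depends only on the days in that set. Both have second moment at most $C\delta_\ell^2$.

Since $w_{qt}\le2qw_\ell$, each set meets at most $Cw_\ell$ of the others. Each of the two averages thus has variance at most $Cw_\ell\delta_\ell^2/\ell=C/(\ell d)$. This proves (S8).

Next let $\bar g=\ell^{-1}\sum_{t=\ell}^{2\ell-1}g_t$. If an average of non-negative numbers is at most $x$, then at least half of them are at most $2x$. Apply this with Markov's inequality to $g_t\ge(2t)^{-1}\sum_{l=t}^{2t-1}E_l$, and then to $\bar g$. We get $\mathbb P(g_t\le x)\le8x$ and $\mathbb P(\bar g\le x)\le32x$.

Combine these bounds with (S6), (S7), Lemma S2.1 and Markov's inequality. With probability at least $1-\alpha$, all of the following hold:
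$$\bar g\ge1/C,\qquad |S_1|\le C\sigma_n,\qquad n^{-2}\le V_1\le V_{4\ell}\le C\ell/n,$$
$$|\hat\lambda-\lambda_1|\le Ck^{-1/2},\qquad \Big|\frac1\ell\sum_{t=\ell}^{2\ell-1}\log\frac{\hat V_t}{V_t}\Big|\le C\sigma_n\log k.$$

Work on this event. Almost surely $Y_t=\operatorname{VaR}_Y(V_t)$, so Condition D gives
$$\hat\gamma=\frac{\gamma\bar g+O(V_{4\ell}^\beta)}{\bar g+S_1}=\gamma+O(\sigma_n).$$
By Lemma S2.1, CoVaR lies between the values of $\operatorname{VaR}_Y$ at the levels $(1\pm Ck^{-1/2})p^2/\lambda_1$. Its logarithm is therefore $c_Y+\gamma\log(\lambda_1/p^2)+O(\sigma_n)$. Consequently,
$$\log\frac{\widehat{\operatorname{CoVaR}}(p)}{\operatorname{CoVaR}_{Y|X_1}(p)}=\frac{\hat\gamma-\gamma}{\ell}\sum_{t=\ell}^{2\ell-1}\log\frac{\lambda_1V_t}{p^2}+\frac{\hat\gamma}{\ell}\sum_{t=\ell}^{2\ell-1}\log\frac{\hat V_t}{V_t}+\hat\gamma\log\frac{\hat\lambda}{\lambda_1}+O(\sigma_n).$$
Each term is $O(\sigma_n\log(1/p))$, because $\log n\le2\log(1/p)$. $\square$

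## S3 Proofs of the lower bounds in Section 4

Let $\phi:[0,\infty)\to[0,\infty)$ be Lipschitz, with $\phi(0)=0$ and $|\phi'|\le1/2$. Let $Z$ have survival function $e^{-z-\phi(z)}$. We take $Y$ to be a continuous, strictly increasing function of $Z$, so that $V=e^{-Z-\phi(Z)}$.

Let $\xi_1,\dots,\xi_d$ be independent of $Z$ and of each other, with density $\psi(x)=L^{-1}\cos^2\{\pi x/(2L)\}$ on $[-L,L]$. Define two kinds of law by
$$P_\phi^{\mathrm I}:\ X_j=Z+\phi(Z)+\xi_j,\qquad\qquad P_\phi^{\mathrm{II}}:\ X_j=Z+\xi_j.$$
For $\phi=0$ they coincide, and we call this law $P_0$. The first kind changes the margin of $Y$ and keeps the copula. The second changes the margin of $Y$ and keeps the conditional law of the panel given $Y$.

**Lemma S3.1.** *Let $M$ be sufficiently large in terms of $L$.*

*(a) Every $P_\phi^{\mathrm I}$ belongs to $\mathcal P_n$. So does $P_\phi^{\mathrm{II}}$ if $\phi(z)=h(z-z_*)_+$ with $0\le h\le1/2$, $z_*\ge0$ and $e^{-z_*}\ge e^{3L}v_0$.*

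*(b) Under all laws of either kind, $\mathbb P(U_1\le p,V\le v)=v$ for $v\le e^{-3L}p$.*

*(c) The squared total variation distance between $n$-day samples from $P_0$ and $P_\phi^{\mathrm I}$ is at most*
$$Cn\int_0^\infty\{\phi'(z)^2+d\,\phi(z)^2\}e^{-z}\,dz.$$
*For $P_\phi^{\mathrm{II}}$ the same bound holds with $d$ replaced by 1.*

*Proof.* (a) Condition A holds by conditional independence.

Consider $P_\phi^{\mathrm{II}}$ with the stated $\phi$, and put $\mu=\mathbb Ee^{(1+h)\xi_1}$. For $x\ge z_*+L$ we have $\mathbb P(X_j>x)=\mu\,\mathbb P(Z>x)$. If $V\le v_0$, then $Z\ge z_*+2L$, and so
$$U_j=V\mu e^{-(1+h)\xi_j}.$$
Thus (2.1) is exact, with $W_j=\mu e^{-(1+h)\xi_j}\le e^{3L}$. Condition B follows because $u_0/v_0\to\infty$.

The density of $\log W_j$ is Lipschitz, and it is positive on an open interval of length at least $2L$. By (3.1) and compactness, Condition C holds uniformly in $h\in[0,1/2]$.

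The case $h=0$ is $P_0$. Every $P_\phi^{\mathrm I}$ has the same copula as $P_0$, since $X_j=-\log V+\xi_j$.

(b) The hazard rate of $Z$ is at most $3/2$, and $|\xi_1|\le L$. Hence $U_1\le e^{3L}V$ for both kinds.

(c) Total variation is bounded by the Hellinger distance, whose square is subadditive over products. The density of $Z$ is $(1+\phi')e^{-z-\phi}$, and
$$\big|\sqrt{1+\phi'}\,e^{-\phi/2}-1\big|\le|\phi'|+\phi.$$
This proves the claim for the second kind, where only the law of $Z$ changes.

Shifting $\psi$ by $x$ costs at most $x^2\int\{(\sqrt\psi)'\}^2$ in squared Hellinger distance. Given $Z=z$, the $d$ shifts in the first kind therefore cost at most $Cd\,\phi(z)^2$. The claim follows from the triangle inequality, by changing first the conditional law of the panel and then the law of $Z$. $\square$

Below, $c_0>0$ is a sufficiently small constant.

*Proof of Theorem 4.1(ii) and (iii).* Put $z_0=\log(n/N)$ and $Y=c+Z-z_0$. Then $v_c=(N/n)e^{-\phi(z_0)}$, and $\theta_c=v_c/p$ by Lemma S3.1(b). It suffices to find alternatives to $P_0$ that are indistinguishable from it and for which $\phi(z_0)$ has the required order. In all cases below $\phi(z_0)\to0$, so the constraint on $nv_c$ holds.

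First take $P_\phi^{\mathrm I}$ with the tent function $\phi(z)=h(1-|z-z_0|/\omega)_+$.

- If $d\le N^2$, choose $\omega=d^{-1/2}$ and $h=c_0N^{-1/2}d^{-1/4}$. Then $|\phi'|\le c_0$. The bound in Lemma S3.1(c) is at most $CNh^2(\omega^{-1}+d\omega)\le Cc_0^2$.
- If $d>N^2$, choose $\omega=c_0/N$ and $h=\omega/2$. The two laws agree outside $\{|Z-z_0|<\omega\}$, an event of probability at most $Cc_0/n$. The distance between the samples is thus at most $Cc_0$.

In each case $\phi(z_0)$ has the order of the larger of the first two terms of $\rho_n$.

Next take $P_\phi^{\mathrm{II}}$ with $\phi(z)=h(z-z_*)_+$, where $e^{-z_*}=e^{3L}v_0$ and $h=c_0k^{-1/2}$. The bound in Lemma S3.1(c) is at most $Ckh^2=Cc_0^2$, while $\phi(z_0)\ge h\log(k/N)$. Choosing the alternative with the larger value of $\phi(z_0)$ proves (ii).

For (iii), use the tent with $\omega=1$ and $h=c_0N^{-1/2}$. If Condition A is removed, take laws of the first kind with all the $\xi_j$ equal, so that the bound for $d=1$ applies. If Condition B is removed, take $P_\phi^{\mathrm{II}}$. This law has the same tail dependence functions as $P_0$, and it satisfies Conditions A and C. $\square$

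*Proof of Theorem 4.2(ii) and (iii).* Take $Y=e^Z$ and $\phi(z)=h(z-z_*)_+$. The tail index is 1 under $P_0$ and $1/(1+h)$ under the alternative. For the alternative, $\log\operatorname{VaR}_Y(v)$ differs from its asymptote by
$$\frac h{1+h}(z_*+\log v)_+\le\frac{he^{\beta z_*}}\beta\,v^\beta.$$
Hence Condition D holds if $h\le e^{-\beta z_*}$ and $M\ge\max(2,1/\beta)$.

By Lemma S3.1(b), CoVaR equals $\operatorname{VaR}_Y(p^2)$ under both laws. Its logarithms differ by
$$\frac h{1+h}\{2\log(1/p)-z_*\}_+.$$
If $z_*\le\log(n/c_0)$, this is at least a constant times $h\log(1/p)$, because $p\le n^{-1/2-\iota}$. It remains to choose $h$ and $z_*$.

For $P_\phi^{\mathrm I}$, take $e^{-z_*}=c_0\ell_n/n$ and $h=e^{-\beta z_*}$. Then
$$h=c_0^\beta\max\{(nd)^{-\beta/(1+2\beta)},\ n^{-\beta}\}.$$
If $\ell_n>1$, the bound in Lemma S3.1(c) is at most $Cdh^2c_0\ell_n=Cc_0^{1+2\beta}$. If $\ell_n=1$, the two laws agree outside an event of probability $c_0/n$. In both cases they are indistinguishable.

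For $P_\phi^{\mathrm{II}}$, put $k'=\max\{k,n^{2\beta/(1+2\beta)}\}$ and take
$$e^{-z_*}=4e^{4L}k'/n,\qquad h=c_0/\sqrt{k'}.$$
Then Lemma S3.1(a) applies, and $h\le(k'/n)^\beta\le e^{-\beta z_*}$. The bound in Lemma S3.1(c) is at most $Cc_0^2$.

In case (ii) we have $k'=k$, and the larger of the two values of $h$ is of order $\sigma_n$. In case (iii), the second value is of order $n^{-\beta/(1+2\beta)}$. $\square$

## S4 Parametric models for the tail dependence function

Suppose that, for some $a,b>0$ and uniformly in $j$,
$$\mathbb P(U_j\le u\mid V=v)=H_j(u/v)+O\{(u\vee v)^a\},\qquad \lambda_j-H_j(x)=O(x^{-b}).$$
Then Condition B holds, for a suitable $M$, whenever $(m/n)^a+(k/m)^b=O(k^{-1/2})$. With $m=\lceil\sqrt{nk}\,\rceil$ and $s=a\wedge b$, it suffices that $k=O(n^{s/(1+s)})$.

For an extreme value copula, put $\tilde u=-\log(1-u)$ and $\tilde v=-\log(1-v)$. Differentiating the copula gives
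$$\mathbb P(U\le u\mid V=v)=1-e^{-\tilde u+R(\tilde u,\tilde v)}\{1-H(\tilde u/\tilde v)\}.$$
Since $0\le R(\tilde u,\tilde v)\le\tilde u$, we may take $a=1$ whenever the density of $\log W$ is bounded.

We use the parametrisations of Nolde et al. (2022).

1. For the asymmetric logistic model with $\theta\in(0,1)$ and $\psi_1,\psi_2\in(0,1]$,
$$H(x)=\psi_2\big[1-\{1+(\psi_1x/\psi_2)^{1/\theta}\}^{\theta-1}\big].$$
Thus $a=1$ and $b=(1-\theta)/\theta$. The logistic model is the case $\psi_1=\psi_2=1$.

2. For the Hüsler–Reiss model with $\theta>0$, we have $H(x)=\Phi(\tfrac\theta2\log x-\theta^{-1})$, where $\Phi$ is the standard normal distribution function. Thus $a=1$ and $b$ is arbitrary.

3. For the bivariate $t$ model with $\nu$ degrees of freedom and correlation $\varrho\in(-1,1)$, let $F_{\nu+1}$ be the Student distribution function and put $\chi=\{(\nu+1)/(1-\varrho^2)\}^{1/2}$. For $y>0$,
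$$\mathbb P(X>x\mid Y=y)=F_{\nu+1}\big\{\chi(\varrho-x/y)(1+\nu/y^2)^{-1/2}\big\}.$$
The upper $u$-quantile of a margin is a constant times $u^{-1/\nu}\{1+O(u^{2/\nu})\}$. Hence $H(x)=F_{\nu+1}\{\chi(\varrho-x^{-1/\nu})\}$, with $a=2/\nu$ and $b=1/\nu$.

In each case the derivative of $z\mapsto H(e^z)$ is positive and Lipschitz on $\mathbb R$. Condition C therefore holds for every $L$, with a suitable $M$. The constants are uniform over compact parameter sets, so different institutions may follow different models from this list.
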